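# On the number of convex penalties needed to reproduce gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many convex penalties are needed to reproduce gradient descent on a general smooth convex loss. Suppose the loss has condition number $\kappa$ and the algorithm runs until the gradient has decreased by a factor $\theta$. Then the iterates are exactly a concatenation of $O(\log(1/\theta)\sqrt{\log\kappa})$ regularization paths, and each penalty is close to a ridge penalty. Without strong convexity, $T$ iterates are reproduced to relative accuracy $\varepsilon\ge 1/T$ by $O(\log T\sqrt{\log(1/\varepsilon)})$ paths. Both bounds hold in every dimension. Both are of optimal order already in the plane, even if arbitrary convex penalties are allowed.

## 1 Introduction

A convex loss $f$ can be regularized in two standard ways. One may solve the penalized problem

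$$\underset{x}{\arg\min}\ \{f(x)+\lambda\psi(x)\} \tag{1.1}$$

for a convex penalty $\psi$ and a range of values $\lambda>0$. Or one may run gradient descent,

$$x_{k+1}=x_k-\eta\nabla f(x_k), \tag{1.2}$$

and stop early. The two procedures are widely regarded as equivalent, with $\psi$ a ridge penalty and $\lambda\approx 1/(\eta k)$.

For least squares there are exact statements. Ali, Kolter and Tibshirani [2] showed that each iterate solves a quadratically penalized problem whose penalty changes at every iteration; see also [15]. For other losses the known comparisons with a convex penalty are approximate. Suggala, Prasad and Ravikumar [16] bounded the distance between the two paths for strongly convex losses. Ji, Dudík, Schapire and Telgarsky [8] compared their limiting directions in linear classification. Wu, Bartlett, Telgarsky and Yu [19] proved, for every smooth convex loss, that the ridge solution centered at $x_0$ with $\lambda=1/(\eta k)$ is within $\|x_k-x_0\|/\sqrt2$ of $x_k$. Related inequalities are developed in [12]. Exact agreement can be forced by penalizing the length of the training history [18], but such a penalty is not a function of $x$.

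Qian and Qian [13] proposed to let $\psi$ be an arbitrary convex function. They showed that a finite path solves (1.1) for some $\psi$ essentially when each point lies in the upper half-space of $f$ at every point of smaller loss. This condition is a counterpart of the revealed preference condition of Afriat [1]. They did not determine whether gradient descent satisfies it. In general it does not, since gradient curves of convex functions can spiral [5, 6]; see also [3]. For gradient flows of functions definable in an o-minimal structure, infinite spiraling was recently excluded in [7, 11]. Those results do not apply to general convex losses.

We ask how far the equivalence is from being true: how often must the penalty be changed in order to follow gradient descent? One penalty per iterate is always enough. Restarting ridge regularization is the implicit Euler method, whose classical error bounds decay as a power of the number of restarts [10]. We show that far fewer changes suffice, and we find the optimal order.

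i) The iterates up to gradient tolerance $\theta$ split into $O(\delta^{-1}\log(1/\theta)\sqrt{\log\kappa})$ intervals. On each interval they solve (1.1) exactly for a single penalty within a factor $1+\delta$ of a ridge penalty. Up to a relative error $\delta$, the tuning parameter is the reciprocal of the time elapsed in the interval.

ii) This bound is optimal in all three parameters. Arbitrary convex penalties still require $\Omega(\log(1/\theta)\sqrt{\log\kappa})$ intervals. If penalties may be reused in any order, the worst case improves by at most a factor of order $\log\log\kappa$.

iii) For smooth convex losses and $1/T\le\varepsilon\le\varepsilon_0$, following $T$ iterates to relative accuracy $\varepsilon$ takes $\Theta(\log T\sqrt{\log(1/\varepsilon)})$ intervals in the worst case. Thus one penalty gives accuracy $1/\sqrt2$ by [19], but no bounded number of changes gives accuracy $\varepsilon_0$.

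The upper bounds come from a dimension-free estimate of how much the gradient can turn. Its main form says that the quadratic variation of the gradient over $T$ steps is at most $C\sqrt{\log T}\,\|\nabla f(x_0)\|^2$.

Section 2 fixes the notation. Section 3 proves the variation inequality, and Section 4 constructs the penalties. Section 5 contains the lower bounds for exact representation. Section 6 treats approximate representation, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Preliminaries

The loss $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. The sequence $(x_k)_{k\ge0}$ is given by (1.2) with a constant step $0<\eta\le1/L$. We write

$$g_k=\nabla f(x_k),\qquad E_k=\|g_k\|^2,\qquad n_k=-g_k/\|g_k\|\quad(\text{if }g_k\ne0),$$

and we assume $g_0\ne0$. An interval $[p,q]$ of indices consists of integers. The letters $C$ and $c$ denote positive absolute constants whose values may change. Since projection onto a ball is nonexpansive,

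$$\|n_i-n_j\|\le\frac{\|g_i-g_j\|}{\min(\|g_i\|,\|g_j\|)}. \tag{2.1}$$

**Definition 2.1.** A **penalty** is a proper convex function $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. It is a **$\delta$-ridge penalty** if, for some $\bar x$,

$$\tfrac12\|x-\bar x\|^2\le\psi(x)\le\tfrac{1+\delta}{2}\|x-\bar x\|^2\quad\text{for all }x.$$

**Definition 2.2.** A set $I$ of indices is **regularized** by $\psi$ if for each $k\in I$ there is $\lambda_k>0$ such that $x_k$ minimizes $f+\lambda_k\psi$. It is **$\varepsilon$-regularized** by $\psi$ if for each $k\in I$ there are $\lambda_k>0$ and a minimizer $y_k$ of $f+\lambda_k\psi$ with

$$\|y_k-x_k\|\le\varepsilon\|x_k-x_0\|.$$

As in [13], the penalty may depend on $f$ and on the path. The penalties in our upper bounds are finite and strongly convex, so their minimizers are unique. A single index $k$ is always regularized, by $\frac12\|x-x_k-g_k\|^2$.

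**Definition 2.3.** Two points $x,y$ are **in conflict** if $\langle\nabla f(x),y-x\rangle<0$ and $\langle\nabla f(y),x-y\rangle<0$.

The next lemma is the part of the necessary condition of [13, Theorem 3.1] that we use.

**Lemma 2.1.** Two points in conflict cannot both solve (1.1) with the same penalty, whatever their tuning parameters.

**Remark.** We use one penalty at a time, much as [4] counts the utility functions needed to explain consumer data. Mixing penalties would make the question empty. Given any finite set of distinct points $x_k$, choose $u$ so that the numbers $t_k=\langle u,x_k\rangle$ are distinct. The values $e^{t_k}$ and slopes $e^{t_k}u$ satisfy the subgradient inequalities strictly. So for large $M$ some convex $\psi_1$ has subgradient $e^{t_k}u-\nabla f(x_k)/M$ at each $x_k$. With $\psi_2=-\langle u,\cdot\rangle$, each $x_k$ then minimizes $f+M\psi_1+Me^{t_k}\psi_2$.

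## 3 The Variation of the Gradient

**Lemma 3.1.** For $i\le j$,

$$\sum_{k=i}^{j}\|g_i-g_k\|^2\le\sum_{k=i}^{j}(E_i-E_k). \tag{3.1}$$

In particular $\|g_k-g_{k+1}\|^2\le E_k-E_{k+1}$, so $E_k$ is nonincreasing. Moreover $f(x_{k+1})\le f(x_k)-\eta E_k/2$, and for $i<k$ with $g_i\ne0$,

$$\|x_k-x_0\|\ge\|x_k-x_i\|\ge\frac{\eta}{\|g_i\|}\sum_{l=i}^{k-1}E_l. \tag{3.2}$$

**Lemma 3.2.** If $i<j$ and $h\ge(j-i)/2$ is an integer, then $\|g_i-g_j\|^2\le8(E_i-E_{j+h})$.

So a change of the gradient forces a decrease of its norm, but the decrease may come later. One late decrease could then be charged for many earlier changes. The following subdivision limits this effect.

**Definition 3.1.** The **dyadic subdivision** of $[i,j]$ is the sequence $i=t_0<t_1<\dots<t_m=j$ consisting of the endpoints and all points $j-2^s$, $s=0,1,2,\dots$, that lie between them. Note that $j-t_r\le2^{1-r}(j-i)$.

**Lemma 3.3.** For the dyadic subdivision of $[i,j]$ there are numbers $\alpha_0,\dots,\alpha_{m-1}\ge0$ such that

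$$\|g_k-g_{t_{r+1}}\|\le\alpha_r\quad\text{for }k\in[t_r,t_{r+1}],\qquad\sum_r\alpha_r^2\le16(E_i-E_j).$$

**Theorem 3.1.** For every real $T\ge2$ and all indices $0\le k_0<k_1<\dots<k_M\le T$,

$$\sum_{l=1}^{M}\|g_{k_l}-g_{k_{l-1}}\|^2\le144\sqrt{\log_2T}\,\|g_0\|^2.$$

*Proof.* Fix an integer $J\ge2$. Let $[i,j]$ be one of the intervals $[k_{l-1},k_l]$, with dyadic subdivision $t_0,\dots,t_m$. Put $t=t_{\min(J,m)}$ and $h=j-t$, so that $0\le h\le2^{1-J}(j-i)$.

By Lemma 3.3 and the Cauchy–Schwarz inequality, $\|g_i-g_t\|^2\le16J(E_i-E_j)$. By Lemma 3.2, $\|g_t-g_j\|^2\le8(E_i-E_{j+h})$, which is trivial when $h=0$. Hence

$$\|g_i-g_j\|^2\le(32J+16)(E_i-E_j)+16\sum_{j<k\le j+h}(E_{k-1}-E_k). \tag{3.3}$$

Fix $k$, and consider the intervals $[i,j]$ for which $k$ occurs in the last sum. Each satisfies $1\le k-j\le T$ and $k-i\ge2^{J-1}(k-j)$. These intervals do not overlap. So if we list them from right to left, $k-j$ grows by a factor at least $2^{J-1}$ from each to the next. There are therefore at most $1+\log_2T/(J-1)$ of them.

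Summing (3.3) over all the intervals gives the bound

$$\Big(32J+32+\frac{16\log_2T}{J-1}\Big)E_0.$$

Take $J=1+\lceil\sqrt{\log_2T}\,\rceil\le3\sqrt{\log_2T}$. ∎

For a quadratic loss the inequality holds with constant $1$, because each eigencomponent of $g_k$ moves monotonically toward zero. For general convex losses the factor $\sqrt{\log T}$ is necessary, by Lemmas 5.1 and 5.3 below with $B=1$.

## 4 The Construction of Convex Regularization

The penalty in the next lemma is a maximum of supporting functions, as in the constructions of Afriat [1] and Rockafellar [14, Section 24]. The weights are chosen so that its distortion from a ridge penalty is of second order in the turning angle.

**Lemma 4.1.** Let $g_q\ne0$, and let $0=V_p\le V_{p+1}\le\dots\le V_q$ satisfy

$$\langle n_i,n_j\rangle\ge e^{V_i-V_j}\qquad(p\le i\le j\le q). \tag{4.1}$$

Put $s_k=\eta\big(\|g_p\|+\sum_{l=p}^{k-1}\|g_l\|\big)$. Then $[p,q]$ is regularized by a finite, strongly convex penalty $\psi$, with

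$$\lambda_k=e^{-V_k}\|g_k\|/s_k.$$

If $V_q\le1/320$, then $\psi$ is an $80V_q$-ridge penalty.

**Theorem 4.1.** Let $0<\delta\le1$ and $g_T\ne0$, and put $\Lambda=1+\log(\|g_0\|/\|g_T\|)$. Then $[0,T]$ can be partitioned into at most

$$C\,\delta^{-1}\Lambda\sqrt{\log(2+T/\Lambda)}$$

intervals, each regularized by a strongly convex $\delta$-ridge penalty. On each interval $[p,q]$ the tuning parameters are strictly decreasing and satisfy

$$\frac{1-\delta}{\eta(k-p+1)}\le\lambda_k\le\frac1{\eta(k-p+1)}. \tag{4.2}$$

*Proof.* For $i\le j\le T$ define

$$Q(i,j)=\log\frac{\|g_i\|}{\|g_j\|}+\max_{i=k_0<\dots<k_M=j}\ \sum_{l=1}^M\|n_{k_l}-n_{k_{l-1}}\|^2.$$

Then $Q\ge0$, and $Q(i,j)+Q(j,k)\le Q(i,k)$ for $i\le j\le k$.

Put $H=2+T/\Lambda$. Working from left to right, split $[0,T]$ into maximal blocks $[i,j]$ with $\|g_i\|\le e\|g_j\|$ and $j-i\le H$. The first condition causes at most $\Lambda-1$ cuts, and the second at most $T/H\le\Lambda$. So there are at most $2\Lambda$ blocks.

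Apply Theorem 3.1 to gradient descent started at $x_i$, and use (2.1). For every block this gives

$$Q(i,j)\le1+144e^2\sqrt{\log_2H}.$$

Put $V=\delta/320$. Split each block from left to right into maximal intervals $[p,q]$ with $Q(p,q)\le V$. Every interval except the last in its block has $Q(p,q+1)>V$. By superadditivity, the block $[i,j]$ contains at most $1+Q(i,j)/V$ intervals. This proves the bound on their number.

On one such interval let $V_k=Q(p,k)$. For $p\le i\le j\le q$ we have $\|n_i-n_j\|^2\le V_j-V_i\le1$, and so

$$\langle n_i,n_j\rangle\ge1-\tfrac12(V_j-V_i)\ge e^{V_i-V_j}.$$

Lemma 4.1 gives a $\delta$-ridge penalty. Its tuning parameters decrease strictly because $s_k$ increases strictly. Finally $\|g_p\|\le e^V\|g_q\|$, so

$$\eta(k-p+1)\|g_k\|\le s_k\le e^V\eta(k-p+1)\|g_k\|.$$

Since $e^{-2V}\ge1-\delta$, this yields (4.2). ∎

For $0<\theta<1$ let

$$I_\theta=\{k:\ \|g_k\|\ge\theta\|g_0\|\}.$$

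This is the initial part of the run, before the gradient falls below the tolerance $\theta$.

**Corollary 4.1.** Let $f$ be $(L/\kappa)$-strongly convex with $\kappa\ge2$. Let $\eta=1/L$, $\theta\le1/2$ and $0<\delta\le1$. Then $I_\theta$ can be partitioned into at most

$$C\,\delta^{-1}\log(1/\theta)\sqrt{\log\kappa}$$

intervals, each regularized by a $\delta$-ridge penalty with tuning parameters satisfying (4.2).

*Proof.* The gradient step is $(1-1/\kappa)$-Lipschitz, so $\|g_{k+1}\|\le(1-1/\kappa)\|g_k\|$. For $T=\max I_\theta$ we obtain $T/\kappa\le\Lambda\le1+\log(1/\theta)$. Apply Theorem 4.1. ∎

## 5 The Limits of Convex Regularization

We prescribe the steps of gradient descent and then build a loss that produces them. This is the method of convex interpolation; see [17].

**Definition 5.1.** Consider unit vectors $w_k$, speeds $a_k>0$ and positive integer durations $\tau_k$, for $1\le k\le M$. Let $0<\nu\le1/2$ and $b_k=(1+\nu)a_k$. The sequence is **$\nu$-admissible** if $a_{k-1}\ge(1+2\nu)a_k$ for $k\ge2$, and for all $i<j$,

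$$\sum_{k=i+1}^j\tau_ka_k\big(1-\langle w_i,w_k\rangle\big)\le\frac78\sum_{k=i+1}^j\tau_ka_k\Big(1-\frac{b_k}{a_i}\Big). \tag{5.1}$$

We write $v_k=a_kw_k$, $z_0=0$ and $z_k=z_{k-1}+\tau_kv_k$.

**Lemma 5.1.** Consider a $\nu$-admissible sequence.

(i) If all $\tau_k=1$, there is a $1$-smooth, $(\nu/8)$-strongly convex loss for which gradient descent with $\eta=1$ and $x_0=0$ gives $x_k=z_{\min(k,M)}$. In particular $g_{k-1}=-v_k$ for $k\le M$.

(ii) If all $\tau_k$ are even, there is a $1$-smooth convex loss for which gradient descent with $\eta=1$ and $x_0=0$ takes $\tau_1$ steps equal to $v_1$, then $\tau_2$ steps equal to $v_2$, and so on. Moreover $\nabla f=-v_k$ on the closed ball of radius $\rho_k=\nu\tau_ka_k/32$ about the iterate

$$X_k=z_{k-1}+(\tau_k/2-1)v_k.$$

The basic example approaches a point at almost constant speed. It turns slowly as a function of the logarithm of the remaining time. From now on $D$ is an integer larger than a sufficiently large absolute constant, $0<\beta\le1$, and

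$$P=\log D,\qquad\omega=\frac1{10}\sqrt{\frac\beta P},\qquad\nu=\frac\beta{2DP},\qquad u_k=\log\frac D{D+1-k}\quad(1\le k\le D).$$

The points $u_k$ increase from $0$ to $P$, with gaps between $1/D$ and $1$.

**Definition 5.2.** Let $\gamma$ be an $\omega$-Lipschitz map from $[0,P]$ to the unit sphere. The **spiral** with profile $\gamma$, initial speed $A$ and duration $\tau$ is the sequence

$$w_k=\gamma(u_k),\qquad a_k=Ae^{-\beta u_k/P},\qquad\tau_k=\tau\qquad(1\le k\le D).$$

For $i<j$, a **chord** from $i$ to $j$ is a vector $\Delta=\sum_{k=i}^j\tau'_kv_k$ with $0\le\tau_k'\le\tau$ and $\sum_k\tau_k'=\tau(j-i)$. Its **arc length** is $\ell=\sum_k\tau_k'a_k$.

**Lemma 5.2.** Every spiral is $\nu$-admissible. Every chord from $i$ to $j$ satisfies $\ell\ge\tau a_i/e$ and $\|\Delta-\ell w_i\|\le6\omega\ell$.

**Lemma 5.3.** Let $\beta=1$. There is a profile in $\mathbb R^2$ with the following properties.

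(i) For every $B\ge1$, the concatenation of $B$ spirals with this profile, with initial speeds $50^{-s}$ for $s=0,\dots,B-1$ and with arbitrary durations, is $\nu$-admissible.

(ii) Each spiral contains at least $c\sqrt P$ **marked pairs** $i<j$ whose intervals $[i,j]$ have disjoint interiors. Every chord of a marked pair satisfies

$$\langle w_i,\Delta\rangle\ge\ell/4,\qquad\langle w_j,\Delta\rangle\le-\ell/4. \tag{5.2}$$

**Theorem 5.1.** There is $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$ and $\theta\le1/50$. In each case the loss is $1$-smooth and $(1/\kappa)$-strongly convex, and $\eta=1$.

(i) For some loss on $\mathbb R^2$, covering $I_\theta$ by regularized intervals requires at least $c\log(1/\theta)\sqrt{\log\kappa}$ intervals.

(ii) Let $\kappa^{-1/2}\le\delta\le1$. For some loss on $\mathbb R^2$, covering $I_\theta$ by intervals regularized by $\delta$-ridge penalties requires at least $c\,\delta^{-1}\log(1/\theta)\sqrt{\log\kappa}$ intervals.

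(iii) Let $\theta\le1/\log\kappa$. For some loss in finite dimension, covering $I_\theta$ by arbitrary regularized sets requires at least $c\log(1/\theta)\sqrt{\log\kappa}/\log\log\kappa$ sets.

*Proof.* Take $D=\lfloor\kappa^{1/3}\rfloor$. In all three parts $\beta\ge\kappa^{-1/2}$, so $\nu/8\ge1/\kappa$ for large $\kappa$. All durations equal $1$.

We use a simple counting fact. Suppose $N$ pairs of indices span intervals with disjoint interiors, and no interval of a cover contains both members of a pair. Then each interval of the cover contains at most one of the $N$ left endpoints. So the cover has at least $N$ intervals.

(i) Apply Lemma 5.1(i) to the sequence of Lemma 5.3 with $B=\lfloor\log(1/\theta)/\log50\rfloor$. The first speed is $1$, and all speeds are at least $50^{-B}\ge\theta$. Hence $[0,BD-1]\subset I_\theta$.

For a marked pair $i<j$, the vector $x_{j-1}-x_{i-1}$ is a chord. By (5.2), the points $x_{i-1}$ and $x_{j-1}$ are in conflict. There are at least $cB\sqrt P$ marked pairs, so Lemma 2.1 and the counting fact give the claim.

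(ii) By (i) we may assume $\delta\le1/32$. Put $\beta=4\delta$. Use the profile $(\cos\Phi,\sin\Phi)$, where $\Phi$ moves back and forth between $-\sqrt\beta$ and $\sqrt\beta$ with slope $\pm\omega$. Concatenate $B=\lfloor\log(1/\theta)/(6\beta)\rfloor$ spirals with initial speeds $e^{-6\beta s}$, $s=0,\dots,B-1$. All speeds are at least $\theta$.

If $k$ belongs to a later spiral than $i$, then $a_k/a_i\le e^{-5\beta}$, and

$$1-\langle w_i,w_k\rangle\le2\beta,\qquad1-b_k/a_i\ge1-e^{-4\beta}\ge3\beta.$$

Together with Lemma 5.2, this shows that the sequence is $\nu$-admissible. Let $f$ be the loss given by Lemma 5.1(i).

Let $\psi$ be a $\delta$-ridge penalty with center $\bar x$, and let $0\ne\xi\in\partial\psi(x)$. The subgradient inequality, evaluated at $\bar x+\xi/(1+\delta)$, gives

$$\langle\xi,x-\bar x\rangle\ge\frac{\|x-\bar x\|^2}2+\frac{\|\xi\|^2}{2(1+\delta)}\ge\frac{\|\xi\|\,\|x-\bar x\|}{\sqrt{1+\delta}}.$$

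So $x\neq\bar x$, and the angle between $\xi$ and $x-\bar x$ is at most $\sqrt\delta$.

Suppose $\psi$ regularizes both $i-1$ and $j-1$, where $i<j$ lie in the same spiral. Then $x_{i-1}-\bar x$ lies in the convex cone of half-angle $\sqrt\delta$ about $w_i$. So does the chord $x_{j-1}-x_{i-1}$, by Lemma 5.2, since $\arcsin(6\omega)\le10\omega\le\sqrt\delta$. Their sum $x_{j-1}-\bar x$ lies in the same cone. Thus the angle between $w_i$ and $w_j$ is at most $2\sqrt\delta$.

However, the indices nearest to two consecutive extrema of $\Phi$ have angle at least $4\sqrt\delta-2\omega>2\sqrt\delta$. Consecutive extrema are $2\sqrt\beta/\omega=20\sqrt P$ apart, so each spiral contains at least $c\sqrt P$ such pairs. The counting fact gives the claim.

(iii) Put $\beta=1$, $m=\lfloor\sqrt P/40\rfloor$ and $B=\lfloor\log(1/\theta)/\log\log\kappa\rfloor$. Let $\sigma_0,\dots,\sigma_m\in\mathbb R^m$ be unit vectors with pairwise inner products $-1/m$. Let $\gamma$ start at $\sigma_0$, visit $\sigma_1,\dots,\sigma_m$ along great circles at speed $\omega$, and then stay constant. This is possible because $m\pi/\omega\le P$.

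For each $s=0,\dots,B-1$, form a sequence in $\mathbb R^m$ as follows. For $k\le sD$, its direction is $\sigma_0$ and its speed is $a^{(s)}_k=m^{-s}(1+2\nu)^{1-k}$. These terms are followed by the spiral with profile $\gamma$ and initial speed $m^{-s}(1+2\nu)^{-sD}$.

This sequence is $\nu$-admissible. Indeed, for $i\le sD$ the left side of (5.1) either vanishes or equals the left side for $i=sD+1$, while the right side is no smaller. Let $f_s$ be the loss given by Lemma 5.1(i), and put

$$f(x^{(0)},\dots,x^{(B-1)})=\sum_sf_s(x^{(s)}).$$

Gradient descent acts on the components separately. We have $\|g_0\|\le2$. During its spiral, component $s$ has speed at least $(em)^{-s}/e$. Since $em\le\log\kappa$, it follows that $[0,BD-1]\subset I_\theta$.

In each spiral, select $m$ indices whose directions are within $\omega$ of $\sigma_1,\dots,\sigma_m$ respectively. Let $i<j$ be any two of these $mB$ indices, with $j$ in spiral $s$. Let $\ell=\sum_{k=i}^{j-1}a_k^{(s)}$. We estimate $\langle-g_{j-1},x_{j-1}-x_{i-1}\rangle$ component by component.

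- Components before $s$ have stopped and contribute zero.
- By Lemma 5.2, the displacement in component $s$ is within $7\omega\ell$ of $\ell\sigma_r$. Here $\sigma_r$ is the vertex assigned to $i$ if $i$ lies in spiral $s$, and $\sigma_r=\sigma_0$ otherwise. In both cases it differs from the vertex assigned to $j$. The contribution is at most $a_j^{(s)}\ell(-1/m+8\omega)$.
- For $s'>s$ and $k\le j$ we have $a_k^{(s')}\le e\,m^{s-s'}a_k^{(s)}$. These components together contribute at most $a_j^{(s)}\ell\,e^2/(m^2-1)$.

Since $8\omega\le1/(50m)$ and $m$ is large, the sum is negative. Also $\langle g_{i-1},x_{j-1}-x_{i-1}\rangle\le f(x_{j-1})-f(x_{i-1})<0$. So the $mB$ selected iterates are pairwise in conflict, and Lemma 2.1 gives the claim. ∎

## 6 The Cost of Approximate Regularization

Let $N_\varepsilon(T)$ be the least number of $\varepsilon$-regularized intervals that cover $[1,T]$. No strong convexity is assumed in this section.

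**Theorem 6.1.** (i) For every smooth convex loss, every $T\ge2$ and every $0<\varepsilon\le1/2$,

$$N_\varepsilon(T)\le C\log(T/\varepsilon)\sqrt{\log(1/\varepsilon)}.$$

(ii) There is $\varepsilon_0>0$ such that, whenever $1/T\le\varepsilon\le\varepsilon_0$, some $1$-smooth convex loss on $\mathbb R^2$, with $\eta=1$, satisfies

$$N_\varepsilon(T)\ge c\log T\sqrt{\log(1/\varepsilon)}.$$

*Proof.* (i) Suppose some index $K\le T$ has $\|g_K\|\le\varepsilon\|g_0\|/T$, and take the first one. For $K\le k\le T$, inequality (3.2) gives

$$\|x_k-x_K\|\le T\eta\|g_K\|\le\varepsilon\eta\|g_0\|\le\varepsilon\|x_k-x_0\|.$$

So $[K,T]$ is $\varepsilon$-regularized by any penalty that regularizes the single index $K$.

Split the remaining indices from left to right into maximal blocks $[i,j]$ with $E_i\le(1+1/256)E_j$. There are at most $C\log(T/\varepsilon)$ blocks. Put $J=3+\lceil\log_2(1/\varepsilon)\rceil$. It suffices to cover each block by at most $2+\sqrt J$ intervals.

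Assume $i<j$. Let $t_0,\dots,t_m$ be the dyadic subdivision of the block, and put $t=t_{\min(J,m)}$. Then $j-t\le\varepsilon(j-i)/4$. For $k\in[t,j]$, inequality (3.2) gives

$$\|x_k-x_t\|\le\tfrac\varepsilon4\,\eta(j-i)\|g_i\|,\qquad\|x_k-x_0\|\ge\tfrac12\,\eta(j-i)\|g_i\|.$$

Hence $[t,j]$ is $\varepsilon$-regularized, with $y_k=x_t$.

It remains to cover $[i,t]$. Put $\bar\alpha_r=\alpha_r/\|g_j\|$, with $\alpha_r$ from Lemma 3.3. Then $\sum_r\bar\alpha_r^2\le1/16$. So each $\bar\alpha_r$ is at most $1/4$, and their sum over $r<\min(J,m)$ is at most $\sqrt J/4$.

Merge consecutive intervals $[t_r,t_{r+1}]\subset[i,t]$ into maximal groups with $\sum\bar\alpha_r\le1/2$. Every group except the last has sum greater than $1/4$, so there are at most $1+\sqrt J$ groups. By (2.1), any two directions in a group $[p,q]$ are at distance at most $1$. Their inner product is therefore at least $1/2$. Lemma 4.1 with $V_k=(k-p)\log2$ shows that the group is regularized exactly.

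(ii) Take $D=\lfloor\varepsilon^{-1/3}\rfloor$, $\beta=1$ and $B=\lfloor\log(T/D)/\log100\rfloor$. Since $D\le T^{1/3}$ and $T\ge1/\varepsilon_0$, we have $B\ge c\log T$. In the sequence of Lemma 5.3, give spiral $s$ the duration $2\cdot100^s$. Let $f$ be the loss given by Lemma 5.1(ii). The whole sequence takes at most $100^BD\le T$ steps.

For $k$ in spiral $s$ we have $2^{s+1}/e\le\tau_ka_k\le2^{s+1}$. Therefore

$$\|X_k-x_0\|\le4D\,2^s,\qquad\rho_k\ge\nu2^s/50.$$

For small $\varepsilon_0$ we have $\varepsilon\le1/(400D^2P)$, and then $\varepsilon\|X_k-x_0\|\le\rho_k$.

Let $i<j$ be a marked pair, and let $Y_i,Y_j$ approximate $X_i,X_j$ to relative accuracy $\varepsilon$. Then $\nabla f(Y_i)=-v_i$ and $\nabla f(Y_j)=-v_j$. The vector $X_j-X_i$ is a chord. By Lemma 5.2, $Y_j-Y_i$ differs from it by at most $\rho_i+\rho_j<\ell/4$. By (5.2), $Y_i$ and $Y_j$ are in conflict.

Hence no $\varepsilon$-regularized interval contains the indices of both $X_i$ and $X_j$. The counting fact from the proof of Theorem 5.1 gives $N_\varepsilon(T)\ge cB\sqrt P$. ∎

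## 7 Conclusion

On every smooth convex loss, gradient descent is exactly a succession of convex regularization paths. The penalties can be taken close to ridge, and the tuning parameter follows the classical rule $\lambda\approx1/(\text{elapsed time})$ within each path. In the worst case the number of paths has order $\log(1/\theta)\sqrt{\log\kappa}$ for exact representation, and order $\log T\sqrt{\log(1/\varepsilon)}$ for approximate representation. Neither order depends on the dimension.

The penalties depend on the data, and the lower bounds use losses built for the purpose, so a particular statistical model may need fewer. When penalties may be reused in any order, a factor $\log\log\kappa$ separates our bounds for exact representation, and we have no matching lower bound for approximate representation. We have not treated stochastic gradient descent or steepest descent in other norms.

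## References

[1] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review* 8 (1967), 67–77.

[2] A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares. AISTATS 2019. arXiv:1810.10082.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

[4] I. Crawford and K. Pendakur. How many types are there? *The Economic Journal* 123 (2013), 77–95.

[5] A. Daniilidis, M. Haddou and O. Ley. A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. arXiv:2102.05342.

[6] A. Daniilidis, O. Ley and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. arXiv:0809.0150.

[7] T. Do, A. Jentzen and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

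[8] Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT 2020. arXiv:2006.11226.

[9] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] R. H. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics* 53 (2000), 525–589.

[11] Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.

[12] S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[13] Q. Qian and X. Qian. On the connections between algorithmic regularization and penalization for convex losses. arXiv:1909.03371.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

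[15] R. Sonthalia, J. Lok and E. Rebrova. On regularization via early stopping for least squares regression. arXiv:2406.04425.

[16] A. S. Suggala, A. Prasad and P. Ravikumar. Connecting optimization and regularization paths. NeurIPS 2018.

[17] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161 (2017), 307–345.

[18] G. Whittle, P. Vaidhyanathan, J. Ziomek, N. Ares and M. A. Osborne. Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180.

[19] J. Wu, P. Bartlett, M. Telgarsky and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. ICML 2025. arXiv:2502.13283.

## Appendix

**Proof of Lemma 2.1.** If $x$ minimizes $f+\lambda\psi$, then $-\nabla f(x)/\lambda\in\partial\psi(x)$. So $\langle\nabla f(x),y-x\rangle<0$ implies $\psi(y)>\psi(x)$. Exchanging $x$ and $y$ gives a contradiction. ∎

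**Proof of Lemma 3.1.** Since $f$ is convex and $(1/\eta)$-smooth, [9, Theorem 2.1.5] gives

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\eta2\|\nabla f(y)-\nabla f(x)\|^2.$$

Taking $(x,y)=(x_{k+1},x_k)$, we get

$$f(x_k)-f(x_{k+1})\ge\tfrac\eta2(E_k+E_{k+1}). \tag{A.1}$$

Taking $(x,y)=(x_i,x_j)$, we get

$$f(x_i)-f(x_j)\le\eta\sum_{k=i}^j\langle g_i,g_k\rangle-\tfrac\eta2(E_i+E_j).$$

Sum (A.1) over $i\le k<j$ and compare the two bounds. The result is

$$\sum_{k=i}^j\langle g_i,g_k\rangle\ge\sum_{k=i}^jE_k. \tag{A.2}$$

Expanding the squares shows that (A.2) is equivalent to (3.1). The case $j=k-1$ of (A.2), with the Cauchy–Schwarz inequality, gives the second inequality in (3.2).

For $l<k$, convexity and (A.1) give $\langle g_l,x_l-x_k\rangle\ge f(x_l)-f(x_k)\ge\eta E_l/2$. Therefore

$$\|x_{l+1}-x_k\|^2=\|x_l-x_k\|^2-2\eta\langle g_l,x_l-x_k\rangle+\eta^2E_l\le\|x_l-x_k\|^2.$$

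This proves the first inequality in (3.2). ∎

**Proof of Lemma 3.2.** Put $G=E_i-E_{j+h}$. Apply (3.1) on $[i,j+h]$ and on $[j,j+h]$. Since $j+h-i\le3h$,

$$\sum_{k=j+1}^{j+h}\|g_i-g_k\|^2\le3hG,\qquad\sum_{k=j+1}^{j+h}\|g_j-g_k\|^2\le hG.$$

Minkowski's inequality gives $\|g_i-g_j\|\le(\sqrt3+1)\sqrt G$, and $(\sqrt3+1)^2<8$. ∎

**Proof of Lemma 3.3.** Put $t_{m+1}=j$ and $\alpha_r^2=8(E_{t_r}-E_{t_{r+2}})$. These numbers sum to at most $16(E_i-E_j)$.

If $t_{r+1}-t_r=1$, the required bound follows from Lemma 3.1. Otherwise $t_{r+1}=j-2^s$ with $s\ge1$. Then $t_{r+1}-t_r\le2^s$ and $t_{r+2}-t_{r+1}=2^{s-1}$. Apply Lemma 3.2 to $k$ and $t_{r+1}$, with $h=2^{s-1}$. ∎

**Proof of Lemma 4.1.** Put $\bar x=x_p+\eta g_p$. Parametrize the polygon $\bar x,x_p,\dots,x_q$ by arc length $s$, so that it reaches $x_k$ at $s=s_k$. On $[s_k,s_{k+1})$ put $n(s)=n_k$ and $V(s)=V_k$. On $[0,s_p)$ put $n(s)=n_p$ and $V(s)=0$. Then $n(s)$ is the unit tangent of the polygon. Define

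$$\Psi_k=\int_0^{s_k}se^{V(s)}\,ds,\qquad\xi_k=s_ke^{V_k}n_k.$$

For $j>i$,

$$\Psi_j-\Psi_i-\langle\xi_i,x_j-x_i\rangle\ge\int_{s_i}^{s_j}\big(se^{V(s)}-s_ie^{V_i}\big)\,ds\ge\tfrac12(s_j-s_i)^2.$$

For $j<i$, condition (4.1) gives

$$\Psi_j-\Psi_i-\langle\xi_i,x_j-x_i\rangle=\int_{s_j}^{s_i}\big(s_ie^{V_i}\langle n_i,n(s)\rangle-se^{V(s)}\big)\,ds\ge\tfrac12(s_i-s_j)^2.$$

Both lower bounds are at least $\frac12\|x_j-x_i\|^2$. Also $\Psi_j\ge\frac12s_j^2\ge\frac12\|x_j-\bar x\|^2$. Set

$$\varphi_i(x)=\Psi_i+\langle\xi_i,x-x_i\rangle+\tfrac14\|x-x_i\|^2,\qquad\psi(x)=\max\Big\{\tfrac12\|x-\bar x\|^2,\ \max_{p\le i\le q}\varphi_i(x)\Big\}.$$

Then $\psi$ is finite and $\frac12$-strongly convex, and $\psi(x_k)=\varphi_k(x_k)$. Hence $\xi_k\in\partial\psi(x_k)$. Since $g_k+\lambda_k\xi_k=0$, the point $x_k$ minimizes $f+\lambda_k\psi$.

Now suppose $V=V_q\le1/320$. For $s<s_i$, condition (4.1) gives $\langle n_i,n(s)\rangle\ge e^{-V}$, and hence $\|n_i-n(s)\|\le\sqrt{2V}$. Integrating along the polygon, we obtain

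$$\|x_i-\bar x\|\ge e^{-V}s_i,\qquad\|\xi_i-(x_i-\bar x)\|\le(e^V-1+\sqrt{2V})s_i\le2\sqrt V\,s_i.$$

In particular $\Psi_i-\frac12\|x_i-\bar x\|^2\le\frac12(e^V-e^{-2V})s_i^2\le2Vs_i^2$. Expanding about $x_i$,

$$\varphi_i(x)-\tfrac12\|x-\bar x\|^2\le2Vs_i^2+2\sqrt V\,s_i\|x-x_i\|-\tfrac14\|x-x_i\|^2\le10Vs_i^2-\tfrac18\|x-x_i\|^2.$$

Finally $s_i^2\le2\|x_i-\bar x\|^2\le4\|x-x_i\|^2+4\|x-\bar x\|^2$, and $40V\le1/8$. So the last expression is at most $40V\|x-\bar x\|^2$, as required. ∎

**Proof of Lemma 5.1.** For a finite convex function $F$, let

$$f(x)=\min_y\{F(y)+\tfrac12\|x-y\|^2\}$$

be its Moreau envelope. It is convex and $1$-smooth. If $F$ is $\mu$-strongly convex, then $f$ is $\mu/(1+\mu)$-strongly convex. Moreover

$$-v\in\partial F(x+v)\quad\Longrightarrow\quad\nabla f(x)=-v. \tag{A.3}$$

Put $v_{M+1}=0$, $a_{M+1}=b_{M+1}=0$ and $z_{M+1}=z_M$.

(i) Let $F_i=\sum_{k>i}a_kb_k$, and put $S_{ij}=F_j-F_i+\langle v_i,z_j-z_i\rangle$ for $1\le i,j\le M+1$. We use the inequalities $a_{l-1}-a_l\ge2\nu a_l$.

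For $k>i$ they give $a_i-b_k\ge\nu a_k+2\nu\sum_{i<l<k}a_l$. So for $j>i$, by (5.1),

$$S_{ij}=\sum_{k=i+1}^j\big(\langle v_i,v_k\rangle-a_kb_k\big)\ge\frac18\sum_{k=i+1}^ja_k(a_i-b_k)\ge\frac\nu8\Big(\sum_{k=i+1}^ja_k\Big)^2.$$

For $k\le i$ they give $b_k-a_i\ge\nu a_k+2\nu\sum_{k<l\le i}a_l$. So for $j<i$,

$$S_{ij}\ge\sum_{k=j+1}^ia_k(b_k-a_i)\ge\nu\Big(\sum_{k=j+1}^ia_k\Big)^2.$$

Thus $S_{ij}\ge\frac\nu8\|z_j-z_i\|^2$ in all cases. The function

$$F(y)=\max_{1\le i\le M+1}\Big\{F_i-\langle v_i,y-z_i\rangle+\frac\nu8\|y-z_i\|^2\Big\}$$

is therefore $(\nu/4)$-strongly convex, with $-v_i\in\partial F(z_i)$ for every $i$. By (A.3), its envelope has the required iterates.

(ii) Choose affine functions $A_1,\dots,A_{M+1}$ with $\nabla A_k=-v_k$ and $A_k(z_k)=A_{k+1}(z_k)$. Let $F=\max_kA_k$. Fix $k\le M$, and put $y_t=z_{k-1}+tv_k$ for $0\le t\le\tau_k$. Note that $a_i-a_j\ge\nu a_i$ whenever $i<j$.

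For $i<k$,

$$(A_k-A_i)(y_t)=\sum_{l=i+1}^{k-1}\tau_l\langle v_i-v_l,v_l\rangle+t\langle v_i-v_k,v_k\rangle.$$

By (5.1), this is nonnegative at $t=0$ and at least $\frac18\nu\tau_ka_ka_i$ at $t=\tau_k$. For $i>k$,

$$(A_k-A_i)(y_t)=(\tau_k-t)\langle v_k-v_i,v_k\rangle+\sum_{l=k+1}^{i-1}\tau_l\langle v_l-v_i,v_l\rangle\ge(\tau_k-t)\nu a_k^2.$$

So $F=A_k$ on the whole segment, and (A.3) gives the prescribed steps.

At the midpoint $y_{\tau_k/2}=X_k+v_k$, we have $A_k-A_i\ge\frac1{16}\nu\tau_ka_k\max(a_i,a_k)$ for all $i\ne k$. The function $A_k-A_i$ is $2\max(a_i,a_k)$-Lipschitz. Hence $F=A_k$ on the ball of radius $\rho_k$ about $X_k+v_k$. Apply (A.3) again. ∎

**Proof of Lemma 5.2.** First, $a_{k-1}/a_k\ge1+\beta(u_k-u_{k-1})/P\ge1+2\nu$.

Fix $i<D$. Put $r_k=u_k-u_i$ and $R=D+1-i\ge2$. For $k=i+1,\dots,D$, the numbers $r_k$ are $\log(R/l)$ with $l=R-1,\dots,1$. Comparison with an integral, together with $\log(R/l)\ge1-l/R$, gives

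$$\frac R4\le\sum_{k=i+1}^Dr_k\le R,\qquad\sum_{k=i+1}^Dr_k^2\le2R.$$

The sequence $r_k$ is increasing. So its mean over $i<k\le j$, and the ratio $\sum r_k^2/\sum r_k$ over the same range, both increase with $j$. Hence for every $j>i$,

$$\sum_{k=i+1}^jr_k\le2(j-i),\qquad\sum_{k=i+1}^jr_k^2\le8\sum_{k=i+1}^jr_k. \tag{A.4}$$

For $k>i$ we have $a_i/e\le a_k\le a_i$, and

$$1-\langle w_i,w_k\rangle\le\frac{\omega^2r_k^2}2,\qquad1-\frac{b_k}{a_i}\ge\frac12\Big(1-\frac{a_k}{a_i}\Big)\ge\frac{\beta r_k}{4P}.$$

Put $W=\tau a_i\beta P^{-1}\sum_{k=i+1}^jr_k$. By (A.4), the left side of (5.1) is at most $W/25$. The right side is at least $7W/(32e)>W/25$. This proves admissibility.

For a chord we have $\ell\ge\tau(j-i)a_i/e$. By (A.4),

$$\|\Delta-\ell w_i\|\le\tau a_i\omega\sum_{k=i+1}^jr_k\le2\tau a_i\omega(j-i)\le6\omega\ell.\qquad∎$$

**Proof of Lemma 5.3.** Let $\gamma=(\cos\Phi,\sin\Phi)$, where $\Phi=0$ on $[0,2]$. After that, let $\Phi$ move back and forth between $\pi/3$ and $-\pi/3$ with slope $\pm\omega$.

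(i) The condition on consecutive speeds is clear. Fix $i$. The terms of (5.1) that lie in the same spiral as $i$ satisfy the inequality by Lemma 5.2. It remains to check it for an initial segment of each later spiral.

At least the first three quarters of the terms of a spiral have $\Phi=0$, and the weights $\tau_ka_k$ decrease along a spiral. So the terms with $\Phi=0$ carry at least $3/4$ of the weight of any initial segment. For these terms $\langle w_i,w_k\rangle\ge1/2$, and for the others $\langle w_i,w_k\rangle\ge-1/2$. The weighted mean of $1-\langle w_i,w_k\rangle$ is therefore at most $3/4$.

On the other hand $b_k/a_i\le2e/50<1/8$. So $\frac78(1-b_k/a_i)\ge49/64>3/4$, which proves (5.1).

(ii) Consecutive extrema of $\Phi$ are $2\pi/(3\omega)=20\pi\sqrt P/3$ apart. So $[0,P]$ contains at least $c\sqrt P$ pairs of consecutive extrema. For each extremum choose an index $k$ with $u_k$ nearest to it, and mark the pairs of indices that belong to consecutive extrema.

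A marked pair has $\langle w_i,w_j\rangle\le-\frac12+2\omega$. By Lemma 5.2,

$$\langle w_i,\Delta\rangle\ge(1-6\omega)\ell,\qquad\langle w_j,\Delta\rangle\le\big(-\tfrac12+8\omega\big)\ell.$$

Since $\omega\le1/32$ for large $D$, this proves (5.2). ∎
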